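# Stochastic Optimization with Exact Gradient Norms: Complexity $\epsilon^{-4+\Theta(1/d)}$ for Smooth Non-Convex Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many adaptive step sizes try to exploit the signal-to-noise ratio of the stochastic gradient. We study what can be gained if this ratio is known exactly. Besides sampling unbiased gradients with bounded variance, an algorithm may ask at any point for the norm of the true gradient and the second moment of the stochastic gradient. For non-convex functions with a Lipschitz gradient and bounded initial gap, in any fixed dimension $d$, we find an $\epsilon$-stationary point with $\epsilon^{-4+2/d-o(1)}$ calls. This is polynomially fewer than the $\epsilon^{-4}$ of stochastic gradient descent. For $d\ge13$, we prove that every randomized algorithm needs $\epsilon^{-4+40/(d+8)+o(1)}$ calls, even under Gaussian noise. The possible gain in the exponent is therefore of order $1/d$, and a worst-case $O(1/T)$ rate for the squared gradient norm is impossible for $d\geq 13$. For smooth convex functions with a minimizer in a given ball, an $O(1/T)$ rate in function value is possible only for $d=1$.

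**Keywords:** stochastic gradient descent; adaptive step size; gradient norm; oracle complexity; eikonal equation

## 1. Introduction

Large learning problems are usually solved with noisy gradients, and the noise determines the speed of convergence. After $T$ steps, stochastic gradient descent (SGD) has error $O(1/\sqrt T)$. The error is measured by the function value for smooth convex objectives and by the squared gradient norm for smooth non-convex ones [2].

A recurring proposal is to choose the step size or batch size by comparing the true gradient with the noise [3–5]. Chen, Tang and Li [1] consider an ideal version of this idea, in which the moments of the stochastic gradient $g_k$ are known:
$$\eta_k=\delta_k\,\frac{\|E[g_k]\|}{(E\|g_k\|^2)^{1/2}-\|E[g_k]\|}.\tag{1}$$
They state $O(1/T)$ rates with and without momentum. However, their constants depend on the run. Their non-convex bound for SGD, for example, divides by the smallest of a sequence of descent coefficients, each at most of order $\|E[g_k]\|^2/E\|g_k\|^2$. This ratio tends to zero with the gradient. The underlying question thus remains: how fast can *any* method be if it is given the two numbers in (1) exactly?

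Known lower bounds do not answer this question. The bounds of Drori and Shamir [7] concern SGD itself. The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. [6] needs a dimension polynomial in $1/\epsilon$, so it does not exclude a rate $C(d)/T$. Exact function values do give such a rate, by finite differences. One might expect the same of exact gradient norms, because they determine a $C^2$ convex function that is bounded below, up to a constant [8]. Together with the critical values, they also determine a coercive non-convex function [9].

In fixed dimension, a line of work on noiseless oracles [10–12] recently reached the lower bound $\epsilon^{-2}$, for $d\ge7$ [13] and, up to logarithms, for $d\ge6$ [14]. This bound is compatible with an $O(1/T)$ rate. To our knowledge, every exponent between $2$ and $4$ remained possible for our problem in large fixed dimension.

Our contributions are as follows. They assume a Lipschitz gradient and bounded variance, and constants may depend on $d$.

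- For non-convex functions with bounded initial gap, $\epsilon^{-4+2/d-o(1)}$ calls suffice to find an $\epsilon$-stationary point in every fixed dimension (Theorem 2).
- For $d\ge13$, every randomized method needs $\epsilon^{-4+40/(d+8)+o(1)}$ calls (Theorem 3 and Corollary 1). Hence no rate $C(d)T^{-1/2-a}$, with $a>0$ independent of $d$, holds in all dimensions, however fast $C(d)$ grows.
- For convex functions with a minimizer in a given ball, the optimal error is $\Theta(1/T)$ for $d=1$ and $\Theta(1/\sqrt T)$ for $d\ge2$ (Theorem 1).

The algorithm uses gradient norms to build a metric in which the objective is 1-Lipschitz. It searches this metric by combining Aldous's idea of sampling before descending [15], the landmarks of Thorup and Zwick [16], and Ekeland's principle [17].

The lower bound multiplies the length of a chain by the cost of estimating one gradient, as in [6]. Its chain is a descending channel inside nested platforms, an architecture used in [13,14]. The new component is a *gate*, whose hidden exit affects the direction of the gradient but leaves its norm exactly unchanged outside a set that queries almost never hit.

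Section 2 gives the model and the algorithm. Section 3 proves the convex result and the non-convex upper bound. Section 4 proves the non-convex lower bound, and Section 5 concludes.

## 2. Problem Statement

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$, starting from the origin. Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *For all $x$, the stochastic gradient satisfies $E[g(x,\xi)]=\nabla f(x)$ and $E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.*

An algorithm knows the parameters, may be randomized, and adaptively makes two kinds of calls.

- A **sample call** at $x$ returns $g(x,\xi)$ for a fresh independent $\xi$.
- A **moment call** at $x$ returns the exact numbers $h(x):=\|\nabla f(x)\|$ and $E\|g(x,\xi)\|^2$.

The methods of [1] make two calls per iteration, provided that $\delta_k$ is computed from the observations. By *Gaussian noise* we mean $g=\nabla f+\mathcal N(0,\sigma^2I/d)$, for which the second moment is $h^2+\sigma^2$.

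A point $x$ is $\epsilon$-stationary if $h(x)\le\epsilon$. Let $T_d(\epsilon)$ be the least total number of calls with which some algorithm returns such a point, with probability at least $1/2$, on every instance satisfying Assumptions 1 and 2. Put
$$N=L\Delta/\epsilon^2,\qquad B=\sigma^2/\epsilon^2 .$$
SGD gives $T_d(\epsilon)=O(N+NB)$ [2]. Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ and, in Section 3.2, on a parameter $\delta$.

### 2.1. Descent in the Slope Metric

To describe the algorithm, replace $f$ by $(L/\epsilon^2)f(\epsilon x/L)$. Then $L=\epsilon=1$, the gap is at most $N$, and the variance is at most $B$. Fix $\delta\in(0,1)$ and an integer $1\le D\le N$, and set
$$s=d^{-1/2},\qquad b=\lceil 2d/\delta\rceil,\qquad \nu=\lceil(2D+1)^{d/b}\rceil,\qquad e_j=\frac{4^{-j}}{8\sqrt d}.$$

For $x\in s\mathbb Z^d$, let $S$ and $\bar S$ be the sets of lattice points within $\ell_\infty$-distance $sD$ and $s(D+1)$ of $x$. Give each lattice edge $\{v,v'\}$ in $\bar S$ the length $2s\min\{h(v),h(v')\}$. Let $\operatorname{dist}$ be the resulting shortest-path metric on $\bar S$.

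A *comparison* of two distinct points $v,v'$ is an estimate $\hat\partial(v,v')$ of
$$\frac{f(v')-f(v)}{\operatorname{dist}(v,v')}.$$
It is *accurate* if its error is at most $e_b/8$. Lemma 1 implements comparisons by sample calls.

**Algorithm 1** Slope-Metric Descent

1. Set $x=0$.
2. Make a moment call at every point of $\bar S$. If some point has $h\le1$, return it.
3. Compute $\operatorname{dist}$, set $x\leftarrow\mathrm{Escape}(b,x,S)$, and go to Step 2.

### 2.2. Escaping a Set by Means of Landmarks

Let $x\in S'\subseteq S$ with $|S'|\le\nu^j$ and $j\ge1$. A *landmark set* is a set $H$ with $x\in H\subseteq S'$ and $|H|\le2+\nu\ln|S'|$ such that, for every $v\in S'$, the set
$$S'_v:=\{v\}\cup\{v'\in S':\operatorname{dist}(v,v')<\operatorname{dist}(v,H)\}$$
has at most $\nu^{j-1}$ points.

Such a set exists. If $|S'|\le\nu^{j-1}$, take $H=\{x\}$. Otherwise, it suffices that $H$ meet the list of the $\nu^{j-1}$ points of $S'$ nearest to $v$, for every $v$. A uniform sample of $\lfloor\nu\ln|S'|\rfloor+1$ points misses a given list with probability less than $1/|S'|$, so some sample meets them all. Finding $H$ requires no calls.

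**Algorithm 2** $\mathrm{Escape}(j,x,S')$

1. If $j=0$, return the lattice neighbor $v$ of $x$ with the smallest $\hat\partial(x,v)$.
2. Choose a landmark set $H$ and set $v=x$.
3. While some $v'\in H\setminus\{v\}$ has $\hat\partial(v,v')\le-3e_{j-1}/8$, set $v\leftarrow v'$.
4. While $v\in S'$, set $v\leftarrow\mathrm{Escape}(j-1,v,S'_v)$.
5. Return $v$.

## 3. Convergence Analysis

### 3.1. Optimal Rates for Convex Functions

The convex case is short, and it shows how the gradient norm can fail to locate a minimizer.

**Theorem 1.** *Consider convex functions with an $L$-Lipschitz gradient and a minimizer in $\mathbb B(0,R)$, under Assumption 2. Let $\mathcal E_T$ be the minimax value of $E[f(\hat x)-\min f]$ over algorithms making $T$ calls. Then*
$$c\min\Big\{\frac{\sigma R}{\sqrt T},\frac{LR^2}{T^{1/d}}\Big\}\le\mathcal E_T\le C\min\Big\{\frac{\sigma R}{\sqrt T}+\frac{LR^2}{T},\frac{LR^2}{T^{1/d}}\Big\}.$$
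*For fixed $L,R,\sigma>0$, this is $\Theta(1/T)$ if $d=1$ and $\Theta(1/\sqrt T)$ if $d\ge2$.*

**Proof.** The first upper bound is the guarantee of SGD [2]. For the second, evaluate $h$ on a $CRT^{-1/d}$-net of the ball with at most $T$ points. The best point has $h\le CLRT^{-1/d}$, and by convexity its error is at most $2Rh$.

For the lower bound, use Gaussian noise and let $v$ be uniform in $\mathbb B(0,R)$. Put
$$a=\min\Big\{\frac{\sigma}{4\sqrt{dT}},\frac{LR}{8T^{1/d}}\Big\},\qquad \rho=\frac aL,\qquad f_v(x)=a\|x-v\|+\frac{a}{2\rho}(\rho-\|x-v\|)_+^2 .$$
This Huber function is convex, has an $L$-Lipschitz gradient, and has $h=a$ outside $\mathbb B(v,\rho)$.

First answer every moment call by $(a,a^2+\sigma^2)$ and every sample call by pure noise. The run is then independent of $v$. With probability at least $3/4$, no call lies in $\mathbb B(v,\rho)$ and the output lies outside $\mathbb B(v,R/8)$.

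Now restore the true means of the samples. The relative entropy between the two runs is at most $Tda^2/(2\sigma^2)$. By Pinsker's inequality, the event above still has probability at least $5/8$. On this event, all answers are the true ones and the error is at least $aR/16$. □

### 3.2. An Improved Rate for Non-Convex Optimization

We first record the properties of the metric and then analyze the recursion.

**Lemma 1.** *Let $N\geq2$, and suppose that $f(x)\le f(0)$ and $h>1$ on $\bar S$. Then:*

(a) *$|f(v)-f(v')|\le\operatorname{dist}(v,v')$ and $\|v-v'\|\le\operatorname{dist}(v,v')$ on $\bar S$.*

(b) *Every $v\in S$ has a lattice neighbor $v'$ with $f(v')\le f(v)-2e_0\operatorname{dist}(v,v')$.*

(c) *All nonzero distances lie in $[c,CN^2]$.*

(d) *For $\alpha\le1/2$, a comparison that is accurate with probability $1-\alpha$ costs at most $C(B+D)\log(1/\alpha)$ sample calls.*

**Proof.** Along an edge, $|f(v)-f(v')|\le sh(v)+s^2/2\le2sh(v)$, and the same holds with $h(v')$. Every edge has length at least $2s$. This proves (a).

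Some partial derivative at $v$ has absolute value at least $h(v)/\sqrt d$. Hence some neighbor is lower by at least $(h(v)-1/2)/d\ge h(v)/(2d)$. Its distance from $v$ is at most $2sh(v)$, which gives (b).

Smoothness gives $h(x)^2\le2(f(x)-\inf f)\le2N$. Thus $h\le CN$ on $\bar S$, and (c) follows.

For (d), let $\ell=\|v'-v\|\le CD$. Divide the segment into $k$ equal parts and average $\langle g,v'-v\rangle$ over their midpoints. This estimates $f(v')-f(v)$ with bias at most $\ell^2/k$ and variance at most $B\ell^2/k$. For $k=\lceil C(B+D)\rceil$, the error is at most $e_b\ell/8$ with probability at least $3/4$. Take the median of $C\log(1/\alpha)$ repetitions and use (a). □

**Lemma 2.** *In the setting of Lemma 1, suppose that all comparisons are accurate. Let $x'\in S'\subseteq S$, $|S'|\le\nu^j$ and $j\le b$. Then $\mathrm{Escape}(j,x',S')$ makes at most $C\nu^2\log^{j+1}N$ comparisons and returns $v\in\bar S\setminus S'$ with*
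$$f(v)\le f(x')-e_j\operatorname{dist}(x',v).\tag{2}$$

**Proof.** For $j=0$ we have $S'=\{x'\}$, and Lemma 1(b) applies. Let $j\ge1$ and $e=e_{j-1}$.

Each move in Step 3 lowers $f$ by at least $e/4$ times its length. No landmark is visited twice, so this step uses at most $|H|^2$ comparisons. It ends at a point $v_0$ with
$$f(v')\ge f(v_0)-\tfrac e2\operatorname{dist}(v_0,v')\qquad\text{for all }v'\in H.\tag{3}$$

Let $v_1,v_2,\dots$ be the iterates of Step 4, and put $a_i=f(v_0)-f(v_i)$. The induction hypothesis and the triangle inequality give $a_i\ge e\operatorname{dist}(v_0,v_i)$. If a landmark $v'$ is at distance $r$ from $v_i$, then Lemma 1(a) and (3) give
$$-a_i+r\ \ge\ f(v')-f(v_0)\ \ge\ -\tfrac e2\big(\operatorname{dist}(v_0,v_i)+r\big)\ \ge\ -\tfrac12(a_i+r).$$
Therefore $\operatorname{dist}(v_i,H)\ge a_i/3$.

Suppose that $v_{i+1}\in S'$. Since $v_{i+1}\notin S'_{v_i}$, we have $\operatorname{dist}(v_i,v_{i+1})\ge a_i/3$, and so
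$$a_{i+1}\ge(1+e/3)a_i .$$
By Lemma 1, $c\le a_i\le CN^2$ for $i\ge1$. Step 4 therefore makes at most $C\log N$ recursive calls.

The number $t_j$ of comparisons thus satisfies $t_j\le C\nu^2\log^2N+Ct_{j-1}\log N$, which gives the stated bound. Every move lowers $f$ by at least $e/4=e_j$ times its length, which gives (2). □

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $d\geq1$, $N\ge2$ and $\delta\in(0,1)$, and let $1\le D\le N$ be an integer. With probability at least $1-1/N$, Algorithm 1 returns an $\epsilon$-stationary point after at most*
$$CND^{d-1}\ \text{ moment calls}\qquad\text{and}\qquad C\,\frac{N(B+D)}{D^{1-\delta}}\log^CN\ \text{ sample calls}.$$

**Proof.** Suppose that the comparisons are accurate. By Lemmas 1(a) and 2, each execution of Step 3 of Algorithm 1 lowers $f$ by at least $e_bsD$. The algorithm therefore stops within $CN/D$ rounds.

A round uses at most $CD^d$ moment calls. Since $\nu^2\le CD^\delta$, it uses at most $CD^\delta\log^CN$ comparisons. The total number of comparisons is at most $N^C$. Apply Lemma 1(d) with $\alpha=N^{-C-1}$ and take a union bound. □

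## 4. Lower Bound for Non-Convex Optimization

Let $d\ge13$, $n=\lfloor(d-1)/2\rfloor$ and $m=d-1-n\ge n$. Write
$$x=(t,w,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^m,\qquad z=(t,w).$$
We call the coordinate $t$ *time*. Let $K$ be an integer that is large in terms of $d$. The notation $o(1)$ refers to $K\to\infty$ and is uniform in all other variables. Put
$$\Lambda=\log^2K,\quad Y=e^{\Lambda/2},\quad\kappa=e^{-\Lambda/6},\qquad \rho_0=\frac1{K\Lambda^2},\quad\rho_1=2\Lambda,\quad\rho_{j+1}=2K\rho_j\ \ (j\ge1).$$
Let $\chi(r)$ equal $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and $0$ for $r\ge2$. Then $\chi'$ is Lipschitz and $|\chi'|\ge\chi(1-\chi)$.

### 4.1. Functions with a Common Gradient Norm

We need functions that have the same gradient norm, have different minimizers, and agree up to an exponentially small error for large $\|z\|$. We obtain them from the classical action of an inverted harmonic oscillator.

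Let $\Omega=\{\|z\|<8\Lambda,\ \|y\|<5Y\}$. For $u\in\mathbb R^m$ with $\|u\|\le\Lambda^{-2}$, put $x_u=(0,0,u)$ and define on $\Omega$
$$\Phi(\tau)=\frac\tau2+\frac{\|z\|^2}{2\tau}+\frac{(\|y\|^2+\|u\|^2)\cosh\tau-2\langle y,u\rangle}{2\sinh\tau},$$
$$G_u=\inf_{0<\tau\le10\Lambda}\Phi(\tau),\qquad U_u=G_u-\tfrac12\|y\|^2-\tfrac12\|u\|^2 .$$

**Lemma 3.** *The function $G_u$ is continuous on $\Omega$. On $\Omega\setminus\{x_u\}$ it is smooth, the infimum is attained at a unique $\tau$, and:*

(a) *$\|\nabla G_u\|^2=1+\|y\|^2$.*

(b) *$\|\nabla U_u\|\le1+o(1)$ and $\nabla U_u=\big(z/\tau,\ (\coth\tau-1)(y-u)\big)+o(1)$.*

(c) *$\|\nabla^2G_u\|\le1+4/\tau$ and $G_u\ge\|x-x_u\|$. If $\tau\le1$, then $G_u\le C\tau$.*

(d) *$|U_u-U_0|\le2\|u\|$. If $\|z\|\ge\Lambda$, then $|U_u-U_0|\le\kappa^2$.*

(e) *$\|z\|\le U_0\le\max\{\|z\|,\Lambda\}+1$.*

**Proof.** Let $p=(y-u\cosh\tau)/\sinh\tau$. Direct differentiation gives
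$$2\Phi'=1+\|u\|^2-\frac{\|z\|^2}{\tau^2}-\|p\|^2=1+\|y\|^2-\|\nabla_x\Phi\|^2,\tag{4}$$
$$\Phi''=\frac{\|z\|^2}{\tau^3}+\|p\|^2\coth\tau+\langle p,u\rangle .$$
For $x\ne x_u$, we have $\Phi'\to-\infty$ as $\tau\to0$, while $\Phi'(10\Lambda)>0$. At any zero of $\Phi'$,
$$\frac{\|z\|^2}{\tau^2}+\|p\|^2=1+\|u\|^2,\qquad\text{hence}\qquad\Phi''\ge\frac1\tau-2\|u\|\ge\frac1{2\tau}.\tag{5}$$
The zero is therefore unique, is the minimizer, and depends smoothly on $(x,u)$. First derivatives of $G_u$ equal those of $\Phi$ at this $\tau$. Thus (4) gives (a).

Part (b) follows from (5), from $\nabla_zU_u=z/\tau$, and from
$$\nabla_yU_u=(p-u)e^{-\tau}=(\coth\tau-1)(y-u)-\frac{1-e^{-\tau}}{\sinh\tau}\,u .$$

Next,
$$\nabla^2G_u=\nabla_x^2\Phi-\frac{\nabla_x\Phi'\otimes\nabla_x\Phi'}{\Phi''},\qquad \nabla_x\Phi'=-\Big(\frac z{\tau^2},\frac p{\sinh\tau}\Big),$$
and $\|\nabla_x^2\Phi\|=\coth\tau\le1+1/\tau$. Together with (5), this gives the Hessian bound.

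The last term of $\Phi$ equals
$$\tfrac14\|y-u\|^2\coth(\tau/2)+\tfrac14\|y+u\|^2\tanh(\tau/2).$$
Hence $\Phi\ge\tau/2+\|x-x_u\|^2/(2\tau)\ge\|x-x_u\|$. Evaluating $\Phi$ at $\|x-x_u\|$ shows that $G_u\to0=G_u(x_u)$ as $x\to x_u$. If the minimizer satisfies $\tau\le1$, then (5) gives $\|z\|\le2\tau$ and $\|y-u\|\le3\tau$, so $G_u\le C\tau$. This proves (c).

For (d), note that
$$\nabla_uU_u=-(p+u)=-\frac{y-ue^{-\tau}}{\sinh\tau}.$$
By (5), its norm is at most $2$. If $\|z\|\ge\Lambda$, then $\tau\ge0.9\Lambda$, so its norm is at most $Ce^{-0.4\Lambda}$. Integrate along the segment from $0$ to $u$. Points $x$ on the segment from $x_0$ to $x_u$ are covered by continuity.

Finally, $U_0$ is the infimum of $\tau/2+\|z\|^2/(2\tau)+\|y\|^2(\coth\tau-1)/2$. This is at least $\|z\|$, and the choice $\tau=\max\{\|z\|,\Lambda\}$ gives the upper bound in (e). □

We now join $U_u$ to $U_0$ across randomly placed layers. Choose independently and uniformly
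$$u\in\mathbb B(0,\Lambda^{-2}),\qquad s_1\in[\Lambda+1,\Lambda+2],\qquad s_2\in[Y/2,Y],$$
and define
$$\theta=\chi\Big(\frac{\|z\|-s_1}\kappa\Big)\chi(\|y\|-s_2),\qquad U=U_0+\theta\,(U_u-U_0)+\frac{(\rho_0-G_u)_+^2}{2\rho_0}.$$
The difference $U-U_0$ is $o(1)$ and is supported in the interior of $\Omega_1=\{\|z\|\le2\Lambda,\ \|y\|\le2Y\}$.

The *core* is the set $\{G_u\le\rho_0\}\subseteq\mathbb B(x_u,\rho_0)$. The *seam* consists of the points of $\Omega_1$ with $\|z\|-s_1\in[\kappa,2\kappa]$ or $\|y\|-s_2\in[1,2]$. A fixed point lies in the seam with probability at most $\kappa+2/Y\le K^{-n}$.

**Lemma 4.** *On $\Omega$, the function $U$ has a $C/\rho_0$-Lipschitz gradient, and*
$$\|\nabla U\|\le1+o(1),\qquad \nabla U=(\lambda z,\ \lambda'(y-u))+o(1)\tag{6}$$
*for some $\lambda,\lambda'\ge0$ depending on the point. Outside the core, $\|\nabla U\|\ge1-\|y\|-o(1)$. Outside the core and the seam,*
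$$\|\nabla(U+\tfrac12\|y\|^2)\|^2=1+\|y\|^2.\tag{7}$$

**Proof.** Where $\theta=1$, the gradient of $U+\frac12\|y\|^2$ is $\min\{1,G_u/\rho_0\}\nabla G_u$. It extends continuously by zero at $x_u$, and Lemma 3(a,c) bounds its derivative by $C/\rho_0$. The other claims follow there from Lemma 3(a,b), since $\|y\|=o(1)$ in the core.

Where $\theta=0$, they follow from Lemma 3 for $U_0$. Here $\tau>1$ by Lemma 3(c), so replacing $y$ by $y-u$ in Lemma 3(b) costs $o(1)$.

Within distance one of the seam we also have $\tau>1$, so $E=U_u-U_0$ has a bounded Hessian there. By Taylor's formula, a bound $|E|\le\eta\le1$ on a unit ball then gives $\|\nabla E\|\le C\sqrt\eta$ at its center. By Lemma 3(d), $E$ and $\nabla E$ are therefore $o(1)$ on the seam. On its layer of thickness $\kappa$, they are $O(\kappa^2)$ and $O(\kappa)$. Hence $\nabla(\theta E)=o(1)$ and $\nabla^2(\theta E)=O(1)$ on the seam, and the remaining claims follow from those for $U_0$. □

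Let $\psi(r)=-\int_r^\infty\chi(v/\Lambda-5)\,dv$. Thus $\psi'=1$ below $6\Lambda$ and $\psi=0$ above $7\Lambda$. Define the *bump* and the *plain bump* by
$$P=\chi\Big(\frac{\|y\|}{2Y}\Big)\psi(U),\qquad P^0=\chi\Big(\frac{\|y\|}{2Y}\Big)\psi(U_0).$$
By Lemma 3(e), both have compact support in $\Omega$, and we extend them by zero.

We have $|P|\le8\Lambda$ and $P-P^0=U-U_0$. The gradient of $P$ is $C/\rho_0$-Lipschitz and satisfies (6). On $\{\|z\|\le5\Lambda,\ \|y\|\le2Y\}$, the functions $P-U$ and $P^0-U_0$ are constant.

### 4.2. The Hard Function

Fix $M=qK^{J-1}$ with integers $1\le q\le K$ and $1\le J\le n$. The function will be
$$F=2t+\tfrac12\|y\|^2+\tfrac12(\|w\|-\rho_{J+1})_+^2+(\text{wells})+(M\text{ translated bumps}).\tag{8}$$

A *well* is a term $-A(t)\beta(x)$ with *depth* $A$ and *profile* $\beta=\chi(\|w-\bar w(t)\|/r(t))$. Its *floor* is the set where $\beta=1$. In a *thin* well, the profile has the extra factor $\chi(\|y-\bar y(t)\|/r'(t))$.

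One well is the *tip*, whose depth grows at rate $4$. The others are *idle*: they do not move, and their depths are constant. Exceptions are stated below. The intention is that $F$ decreases with $t$ on the floor of the tip and increases with $t$ away from the tip.

To *change* a quantity from $a$ to $a'$ during $[t_0,t_0+\ell]$ means to set it equal to $a'+(a-a')\chi(1+(t-t_0)/\ell)$.

**Gate.** A gate lasts for time $16\Lambda$ and receives a motionless tip of radius $\rho_1$. Translate $z$ so that the gate occupies $|t|\le8\Lambda$ and the tip has center $0$. Add a bump $P$ with fresh $(u,s_1,s_2)$. Let the depth of the incoming tip satisfy
$$\dot A=2\chi(t/\Lambda+4)+2\chi(t/\Lambda-1).$$
This rate is $4$ for $t\le-3\Lambda$, $2$ for $|t|\le2\Lambda$, and $0$ for $t\ge3\Lambda$. The incoming tip then becomes idle. The new tip is the thin well with
$$\beta_*=\chi(\|w\|/\rho_0)\,\chi(\|y-u\|/\rho_0),\qquad A_*(t)=4\int_{-\infty}^t\chi(-v/\rho_0)\,dv .$$

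**Passage of level $j$ with anchor $o\in\mathbb R^n$.** A passage begins and ends with a tip of radius $\rho_j$ whose center lies in $\mathbb B(o,K\rho_j)$. Each change below takes time $K\rho_j$.

1. If $j=1$, run a gate. If $j\ge2$, split the tip into two wells with the same profile: a tip of depth $\rho_j$ and an idle well with the remaining depth. In this case, change the radius of the tip to $\rho_{j-1}$, and then run $K$ passages of level $j-1$, all anchored at the center of this idle well.
2. *Drain* the idle well created in Step 1. That is, change its depth to zero, and add what it loses to the depth of the tip.
3. Change the center of the tip to a fresh uniform point of $\mathbb B(o,K\rho_j)$.
4. Change the radius of the tip to $\rho_j$. If $j=1$, simultaneously change $(\bar y,r')$ from $(u,\rho_0)$ to $(0,1)$, and afterwards change the factor $\chi(\|y\|)$ to $1$.

**The whole function.** Write $\bar\rho=\rho_{J+1}$. For $t\le0$, the only well is the tip, with depth $4(t+\bar\rho)$. Its profile is identically $1$ for $t\le-\bar\rho$ and changes to $\chi(\|w\|/(2\bar\rho))$ during $[-\bar\rho,0]$. During $[0,\bar\rho]$, its radius changes to $\rho_J$.

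Next come $q$ passages of level $J$ with anchor $0$. They contain $M$ gates and end at a time $t_1$. Finally, the depth of the tip is multiplied by a factor that changes from $1$ to $0$ during $[t_1,t_1+\bar\rho]$.

All times, radii and depths are deterministic. We will use three further facts.

**(F1)** At any time, two wells are either concentric in $w$, or the support of one lies in the floor of the other. A bump is concentric with the two wells of its gate and is supported in the floors of all other wells. After time $\bar\rho$, all supports lie in $\{\|w\|\le\bar\rho\}$. These statements follow from $K\rho_j+4\rho_j\le\rho_{j+1}$.

**(F2)** By induction, a passage of level $j$ lasts at most $8K\rho_j$. Before $t_1$, the total depth grows at a rate in $[0,8]$. The tip therefore enters such a passage with depth in $[\rho_{j+1},CK^2\rho_j]$. During the changes belonging to that passage, its depth lies in $[\rho_j,CK^2\rho_j]$ and its radii lie in $[\rho_{j-1},\rho_j]$.

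**(F3)** Centers and radii move at speed at most $C$. During a drain of level $j$, the tip has $\dot A\le CK$ and radii at most $\rho_j/K$. Consequently, for $0\le t\le t_1$ outside the gates, the tip satisfies
$$4\le\dot A\le CA/r_{\max},$$
where $r_{\max}$ is its radius, or the larger of its radii if it is thin.

**Lemma 5.** *The gradient of $F$ is $CK^4\Lambda^5$-Lipschitz, and $F(0)-\inf F\le CMK\Lambda$. There is $c_0=c_0(d)>0$ such that $\|\nabla F\|\ge c_0$, except possibly in the support of the tip at times $t\ge t_1$.*

**Proof.** The function is $C^1$, because $\chi'$ vanishes at the ends of each change and a split preserves the sum of the two wells to first order. By (F2) and (F3), the wells handled at level $j$ have second derivatives at most
$$CK^2\rho_j/\rho_{j-1}^2+CK/\rho_0\le CK^4\Lambda^5 .$$
The initial and final pieces and the bumps obey the same final bound, and at most $C$ terms are present at once.

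The total depth and $\bar\rho$ are at most $CqK\rho_J\le CMK\Lambda$. Moreover, $F\ge-2t-4\bar\rho$ for $t\le-\bar\rho$, and $F(0)\le0$. This proves the bound on the gap.

We turn to the gradient. For $t\le0$, either $\|w\|\le2\bar\rho$ and $\partial_tF=-2$, or $\|\nabla_wF\|\ge\bar\rho$. For $t\ge t_1$, we have $\partial_tF=2$ outside the support of the tip. It remains to treat $0\le t\le t_1$. Let $\gamma>0$ be a small constant. The constants $C$ below do not depend on $\gamma$, and we take $K$ so large that all $o(1)$ terms are smaller than $\gamma/2$.

The $y$-gradient of every well is a nonnegative multiple of $y-\bar y$ for some $\|\bar y\|\le\Lambda^{-2}$. By (6), the same holds for a bump up to $o(1)$. Hence, if $\|y\|\ge\gamma$, the derivative of $F$ in the direction of $y$ is at least $\gamma/2$.

Suppose now that $\|y\|<\gamma$ and $\|\nabla F\|\le\gamma$. We derive a contradiction. The last change in Step 4 has no effect at such points.

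Write $\nabla_\perp$ for the gradient in $(w,y)$. By (F1) and (6), the $w$-gradients of the terms in (8) are nonnegative multiples of a single vector, up to $o(1)$. The same holds for their $y$-gradients after omitting $\frac12\|y\|^2$. There is thus no cancellation, and *each term separately* has $\|\nabla_\perp\|\le C\gamma$.

Every profile satisfies
$$\|\nabla_\perp\beta\|\ge\frac{\beta(1-\beta)}{2r_{\max}},\qquad|\partial_t\beta|\le C\|\nabla_\perp\beta\| .$$
The first inequality uses $|\chi'|\ge\chi(1-\chi)$ and, for a product, $2-\chi_1-\chi_2\ge1-\chi_1\chi_2$. The second uses (F3). Thus every well satisfies
$$\frac{A}{r_{\max}}\,\beta(1-\beta)\le C\gamma,\qquad A\,|\partial_t\beta|\le C\gamma.\tag{9}$$

*Outside the gates.* Let $A,\beta$ belong to the tip, and let $\beta^\circ$ be the profile of the well being drained. Then
$$\partial_tF=2-\dot A\beta+(\dot A-4)\beta^\circ+O(\gamma),$$
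where the third term is absent if there is no drain. During a drain, $\beta^\circ=1$ wherever $\beta>0$. By (F3) and (9), $\dot A\beta(1-\beta)\le C\gamma$. Hence $\partial_tF\ge2-C\gamma$ if $\beta\le1/2$, and $\partial_tF\le-2+C\gamma$ otherwise.

*Inside a gate.* Use its local coordinates, with $A,\beta$ belonging to the incoming well. Then
$$\partial_tF=2-\dot A\beta+\partial_tP-\dot A_*\beta_* .$$
Since $A\ge\rho_1$, (9) shows that $\beta$ is within $C\gamma$ of $0$ or $1$. In the first case, $\beta_*=0$ and $\partial_tF\ge1-C\gamma$. In the second case, $\|w\|\le4\Lambda$ and
$$\partial_tF=\Gamma-\dot A_*\beta_*+O(\gamma),\qquad \Gamma:=(2-\dot A)+\partial_tP\le3+o(1).$$

Both summands of $\Gamma$ have the sign of $t$, up to $o(1)$. We claim that $|\Gamma|\ge1-C\gamma$ outside the core. If $|t|\ge3\Lambda$, the first summand is $\pm2$. Otherwise $\|z\|\le5\Lambda$, so $\nabla P=\nabla U$. Lemma 4 and $\|\nabla_\perp P\|\le C\gamma$ then give $|\partial_tP|\ge1-C\gamma$, which proves the claim.

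If $t<-\rho_0$, the point is outside the core, and $\partial_tF\le-1+C\gamma$. If $t\ge-\rho_0$, then $\dot A_*=4$ and $A_*\ge2\rho_0$, so (9) leaves two possibilities.

- If $\beta_*\ge1-C\gamma$, then $\partial_tF\le3-4+C\gamma$.
- If $\beta_*\le C\gamma$, then the point is outside the core, because $\beta_*=1$ there. Hence $|\partial_tF|\ge1-C\gamma$.

In all cases $|\partial_tF|\ge1-C\gamma$, a contradiction for small $\gamma$. We may take $c_0=\gamma/2$. □

### 4.3. What the Calls Reveal

Number the gates $1,\dots,M$ in order of time. Let $\omega_k$ consist of the variables $(u,s_1,s_2)$ of gate $k$ and of the displacements from the anchors drawn in Step 3 after gate $k$ and before any later gate. The $\omega_k$ are independent.

Let $V_k$ be the difference $P-P^0$ at gate $k$. Let $W_k$ be the sum of the following terms, each over its whole lifetime:

- the tip born in gate $k$, including the idle well that it becomes in gate $k+1$;
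- all idle wells split from this tip;
- the plain bump of gate $k+1$, if $k<M$.

Let $Z_k$ be the union of the closed supports of these terms and the seam of gate $k$. Then $V_k,W_k,Z_k$ are determined by $\omega_1,\dots,\omega_k$. The terms of (8) not yet accounted for sum to a deterministic function $F_0$. Put
$$F_k=F_0+\sum_{i\le k}(V_i+W_i),\qquad\text{so that } F=F_M .$$

The function $F_{k-1}$ is differentiable except at the center of the plain bump of gate $k$. At that point, let $\nabla F_{k-1}$ denote a fixed unit vector.

**Lemma 6.**

(a) *If $x\notin Z_k\cup\dots\cup Z_M$, then*
$$\nabla F(x)=\nabla(F_{k-1}+V_k)(x)\qquad\text{and}\qquad\|\nabla F(x)\|=\|\nabla F_{k-1}(x)\|.$$

(b) *Everywhere, $\|\nabla(F_{k-1}+V_k)-\nabla F_{k-1}\|\le3$.*

(c) *For every $x$, $\Pr(x\in Z_k\mid\omega_1,\dots,\omega_{k-1})\le CK^{-n}$. Moreover, $x\in Z_k$ is possible only for $k$ in a set of at most $C$ indices determined by $x$.*

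**Proof.** The support of $W_i$ lies in $Z_i$. So does that of $V_{i+1}$, since it lies in the support of the plain bump of gate $i+1$. This gives the first identity in (a).

The function $V_k$ is supported inside the set $\Omega_1$ of gate $k$. On this set, all wells of $F_{k-1}$ that are present have profile $1$, and their total depth grows at rate $2$. Hence, up to additive constants,
$$F_{k-1}=G_0,\qquad F_{k-1}+V_k=U+\tfrac12\|y\|^2\qquad\text{on }\Omega_1.$$
The core and the seam lie in $Z_k$. Lemma 3(a) and (7) therefore give the second identity in (a). Lemma 3(b) and (6) give (b).

For (c), fix $x$ and $\omega_1,\dots,\omega_{k-1}$. This fixes the position of gate $k$ and the anchors of all passages containing it. Before any later gate, the tip moves to destinations $w_1,\dots,w_i$ at levels $1,\dots,i$, for some $i\le J$. These are independent, and $w_j$ is uniform in a fixed ball of radius $K\rho_j$. There are four ways for $x$ to lie in $Z_k$.

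- It lies in the seam. This has probability at most $K^{-n}$.
- It lies in the tip before the tip reaches $w_1$. Then $\|y-u\|\le2\rho_0$, which has probability at most $(2/K)^m$.
- It lies in the tip during the move from $w_j$ to $w_{j+1}$. The tip has radius $\rho_j$, and its center is a convex combination of these points with weights determined by $t$. Conditionally on the point of smaller weight, the center is uniform in a ball of radius at least $K\rho_j/2$. The probability is at most $(4/K)^n$.
- It lies in any other part of $Z_k$. Then $\|w-w_j\|\le4\rho_j$ for some $j\le i$, which has probability at most $J(4/K)^n$.

Finally, at most $C$ terms and seams are present at time $t$, and their indices are deterministic. □

We can now prove the lower bound. It allows the moment calls to be far more numerous than the sample calls.

**Theorem 3.** *Let $d\ge13$ and $n=\lfloor(d-1)/2\rfloor$. There is a constant $C_*=C_*(d)$ with the following property. Let $Q\ge2$, and suppose that*
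$$C_*Q^{5/n}\log^{12}Q\le N\le Q .$$
*Consider any randomized algorithm that makes at most $Q$ calls in total, of which at most*
$$\frac{NB}{C_*Q^{5/n}\log^{12}Q}\tag{10}$$
*are sample calls. Then there is a function satisfying Assumption 1 on which, under Gaussian noise, the algorithm returns an $\epsilon$-stationary point with probability at most $1/4$.*

**Proof.** *Scaling.* Let $K=\lceil C_1Q^{1/n}\rceil$, where $C_1=C_1(d)$ is large. Put $M_*=c_1N/(K^5\Lambda^6)$, where $c_1=c_1(d)$ is small. For large $C_*$ we have $1\le M_*\le K^n$. We can therefore choose $M=qK^{J-1}$ as in Section 4.2 with $M_*/2\le M\le M_*$.

Let $L_0=CK^4\Lambda^5$ be the bound from Lemma 5, and put
$$\alpha=2\epsilon/c_0,\qquad \ell=\alpha L_0/L,\qquad f(x)=\alpha\ell\,F(x/\ell).$$
Then $f$ has an $L$-Lipschitz gradient, and its gap is at most $C\epsilon^2MK^5\Lambda^6/L\le\Delta$. By Lemma 5, all its $\epsilon$-stationary points lie in $\ell Z_M$.

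It thus suffices to bound the probability of finding a point of $Z_M$ by calls to $F$, under Gaussian noise of total variance $\varsigma^2=\sigma^2/\alpha^2=c_0^2B/4$. Fix the random seed of the algorithm, and count its output as one more moment call.

*A simulation.* Keep a counter $k$, initially $1$. When a call is made at $x$, first increase $k$ by one if $x\in Z_k$, and stop if $k=M+1$. Then, with the current value of $k$:

- answer a moment call using the norm $\|\nabla F_{k-1}(x)\|$;
- answer a sample call by $\nabla(F_{k-1}+V_k)(x)$ plus noise.

A call is a *skip* if it is made when the counter equals $k$ and lies in $Z_i$ for some $i>k$. By Lemma 6(a), the simulated and true runs agree until a skip occurs or the simulation stops. Hence the true run can succeed only if the simulation has a skip or its counter reaches $M+1$.

The event that a given call is made with counter $k$, and the location of that call on this event, depend only on $\omega_1,\dots,\omega_k$ and the noise. By Lemma 6(c), each call is a skip with probability at most $CK^{-n}$. For large $C_1$, the probability of any skip is at most
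$$C(Q+1)K^{-n}\le\frac1{40}.$$

*The cost of one gate.* Stage $k$ is the period during which the counter equals $k$. Call it *short* if the counter advances after at most $n_0=\lfloor\varsigma^2/(400d)\rfloor$ sample answers in this stage.

Condition on $\omega_1,\dots,\omega_{k-1}$ and on the history up to the moment at which stage $k$ begins, before its first answer. The variable $\omega_k$ is independent of this information.

Consider a reference experiment in which the samples of this stage have mean $\nabla F_{k-1}$. Its answers do not depend on $\omega_k$. By Lemma 6(c), its calls hit $Z_k$ with probability at most $1/40$.

For each fixed $\omega_k$, compare the two experiments up to the first $n_0$ sample answers of the stage. The moment answers are the same function of the query point in both. By Lemma 6(b) and the chain rule, the relative entropy is at most
$$\frac{9dn_0}{2\varsigma^2}\le\frac9{800}.$$
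Pinsker's inequality bounds the total variation distance by $3/40$. Thus stage $k$ is short with probability at most $1/10$.

*Conclusion.* By Markov's inequality, at least $M/2$ stages are short with probability at most $1/5$. Otherwise, completing all $M$ stages takes more than
$$\frac{M\varsigma^2}{800d}\ \ge\ \frac{cNB}{K^5\Lambda^6}$$
sample calls, which exceeds (10) for large $C_*$. The success probability is therefore at most $1/5+1/40<1/4$. Averaging over the seed and then fixing a realization of $F$ completes the proof. □

**Corollary 1.** *Fix $L,\Delta,\sigma>0$ and $d$. As $\epsilon\to0$,*
$$4-\frac{40}{d+8}-o(1)\ \le\ \frac{\log T_d(\epsilon)}{\log(1/\epsilon)}\ \le\ 4-\frac2d+o(1).$$
*The upper bound holds for all $d\ge1$, and the lower bound holds for $d\ge13$.*

**Proof.** For the upper bound, apply Theorem 2 with $D=\min\{\lfloor N\rfloor,\lceil B^{1/d}\rceil\}$ and arbitrarily small $\delta$.

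For the lower bound, note that $n\ge6$. Take $2<a<4n/(n+5)$ and $Q=\lceil\epsilon^{-a}\rceil$. Since $5a/n<2$, the hypothesis of Theorem 3 holds for small $\epsilon$. Since $a+5a/n<4$, the quantity (10) exceeds $Q$. Hence $T_d(\epsilon)>Q$. Finally, $4n/(n+5)\ge4-40/(d+8)$. □

By Markov's inequality, a worst-case guarantee $E\|\nabla f(\hat x)\|^2=O(T^{-r})$ implies $T_d(\epsilon)=O(\epsilon^{-2/r})$. Corollary 1 therefore excludes $r=1$ for $d\ge13$, and it excludes every fixed $r>1/2$ for sufficiently large $d$. The same applies to guarantees for the best iterate, which can be identified by moment calls.

## 5. Conclusions and Future Work

We have determined, to first order in $1/d$ and up to a constant factor, how far exact knowledge of the moments in (1) can lower the complexity exponent of smooth non-convex stochastic optimization below $4$. It permits a polynomial improvement over the guarantee of SGD in every fixed dimension, but the improvement is only $\Theta(1/d)$. No step size, momentum rule or other use of these moments gives a uniform $O(1/T)$ rate for $d\ge13$ in the non-convex case, or for $d\ge2$ in the convex case.

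These are worst-case bounds on the number of calls. Algorithm 1 has constants at least exponential in $d$ and is not intended for practical use. The constants $2$ and $40$ in Corollary 1 do not match, and we have not decided whether the non-convex $O(1/T)$ rate is possible for $d\le12$. Our lower bound also does not cover exact second moments of the individual coordinates, which would be the corresponding ideal model for coordinatewise adaptive methods.
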